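\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{{\mathbb R}}
\newcommand{\na}{{\mathbb N}}
\newcommand{\cn}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}

\title[A telescoping proof for Gamma type moments]{A telescoping proof of the Eichelsbacher--Knichel expansion for Gamma type moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{33B15, 41A60, 60B20, 60F05}

\begin{abstract}
We give a short proof of the decomposition, due to Eichelsbacher and Knichel, of the logarithm of
$\prod_{k=1}^p \Gamma(\alpha(k+l)+z)/\Gamma(\alpha(k+l))$, where $\alpha>0$, $l\ge 0$ and $\Rea z>-\alpha$, and of the resulting expansions for log-determinants of $\beta$-Laguerre ensembles. After one differentiation in $z$ the sum telescopes, so that neither the Abel--Plana formula nor the asymptotics of a Barnes function is needed. The proof removes the restriction on $|z|$ and improves the bound on the remainder of the decomposition from order $(p+l)^{-1}$ to order $(p+l)^{-2}$, with an explicit constant. A sign and several terms in the original statements are corrected.
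\end{abstract}

\maketitle

\section{Introduction}

\noindent
{\it Moments of Gamma type:}
Many positive random variables have a Mellin transform which is, up to an exponential factor, a ratio of products of Gamma functions; see Janson \cite{Janson}. For random determinants and random volumes the basic quantity is
\begin{equation}\label{L}
L(p,l,\alpha;z)=\sum_{k=1}^p\Bigl(\log\Gamma\bigl(\alpha(k+l)+z\bigr)-\log\Gamma\bigl(\alpha(k+l)\bigr)\Bigr).
\end{equation}
Throughout, $p\ge1$ is an integer, $l\ge0$ and $\alpha>0$ are real, and $z$ lies in the half-plane $S_\alpha=\{z\in\cn:\Rea z>-\alpha\}$. Logarithms are principal, except that $\log\Gamma$ is the holomorphic branch on $\Rea w>0$ which is real on the positive axis. Its derivative is the digamma function $\Psi$.
\medskip

\noindent
{\it Mod-Gaussian convergence:}
Real random variables $X_n$ converge mod-Gaussian on $S_\alpha$, with parameters $t_n\to\infty$ and a zero-free limiting function $\psi$, if $e^{-t_nz^2/2}\,\E[e^{zX_n}]\to\psi(z)$ locally uniformly on $S_\alpha$. The notion goes back to \cite{JKN}, and its consequences for deviation probabilities are developed in \cite{FMN}. To verify it for a random determinant, one has to know \eqref{L} up to an error $o(1)$.
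\medskip

\noindent
{\it Second-order analysis:}
Dal Borgo, Hovhannisyan and Rouault obtained such an expansion for $l=0$ and noted its extension to a fixed shift \cite[Theorem 5.1 and Remark 5.2]{DHR}. Eichelsbacher and Knichel adapted their method to varying $l$. The Main Theorem of their paper \cite[Theorem 4.1]{EK} splits $L$ into five terms and a remainder, by means of Binet's formula and the Abel--Plana formula. The remainder is a complex integral, and for its estimate they refer to the argument of \cite{DHR}. The terms are then expanded one by one in five regimes \cite[Theorem 5.10]{EK}, and the limit is identified through an integral representation of the Barnes $G$-function.
\medskip

\noindent
{\it Barnes functions:}
Another route to the asymptotics is to express the product through Barnes' double Gamma function and to use the Stirling-type expansion of that function \cite{Barnes, AK}. This is done for the circular $\beta$-ensemble in \cite[Section 2.1]{CMNN}, and with the ordinary $G$-function for random simplices in \cite{GKT}. On this route the work lies in the expansion of the Barnes function.
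\medskip

\noindent
Our purpose is to derive both theorems of \cite{EK} from one identity. The derivative $\partial_zL$ depends on $l$ and $z$ only through $l+z/\alpha$. Computing it at a general point is therefore no harder than computing it at $z=0$, where it gives the mean of a log-determinant. Rouault \cite[Theorem 3.1 and Section 5.1]{Rouault} computed such means by inserting Binet's formula for $\Psi$. We use his device with a complex shift and find
$$
\partial_zL=p\log\alpha+H(p+l+1+z/\alpha)-H(l+1+z/\alpha)
$$
for an explicit function $H$. This function plays the part of the logarithmic derivative of the double Gamma function, but the two properties of $H$ that we need take one line each. The decomposition follows by adding four derivatives, and one of these also bounds the remainder. All five regimes follow from one Taylor expansion of $H$, without passing through the decomposition.

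The statements printed in \cite{EK} contain a wrong sign and some incorrect terms. We prove the corrected statements and list the changes in Remarks \ref{rem1} and \ref{rem2}. All numbering refers to the arXiv versions of \cite{EK} and \cite{DHR}.
\medskip

\noindent
Section 2 recalls where $L$ occurs. Section 3 proves the decomposition, and Section 4 the asymptotic expansions. Section 5 records the mod-Gaussian convergence for Laguerre ensembles. The classical formulas that we use are in the Appendix.

\section{Classes of models}

For $\beta>0$ and integers $1\le p\le n$, the {\it $\beta$-Laguerre ensemble} $W^{L,\beta}_{n,p}$ has an eigenvalue density on $(0,\infty)^p$ proportional to
$\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_k\lambda_k^{\beta(n-p+1)/2-1}e^{-\lambda_k/2}$.
By Selberg's integral,
\begin{equation}\label{Mellin}
\E\bigl[(\det W^{L,\beta}_{n,p})^z\bigr]=2^{pz}\exp L(p,n-p,\beta/2;z),\qquad z\in S_{\beta/2}.
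\end{equation}
For $\beta=1$ this determinant is the squared volume of the {\it parallelotope} spanned by $p$ independent standard Gaussian vectors in $\re^n$. For the {\it $\beta$-Jacobi ensemble}, the logarithm of the Mellin transform is a difference of two values of $L$. These and further models are described in \cite[Section 2]{EK}.

\section{Main Theorem}

Put $n=p+l$, and let
$$
\varphi(s)=\frac1s\Bigl(\frac12-\frac1s+\frac1{e^s-1}\Bigr),\qquad
f(x)=\Bigl(\alpha x+z-\frac12\Bigr)\log\Bigl(1+\frac z{\alpha x}\Bigr)\quad(\Rea x\ge1),
$$
$$
P(x)=i\int_0^\infty\frac{f(x+is)-f(x-is)}{e^{2\pi s}-1}\,ds\qquad(x\ge1).
$$
In this notation the terms defined in \cite[Section 4]{EK} are
\begin{align*}
T_1&=-pz+\int_0^\infty\varphi(s)(e^{-sz}-1)\,\frac{e^{-\alpha ls}-e^{-\alpha ns}}{e^{\alpha s}-1}\,ds,\\
T_2&=z\log\bigl(\alpha^p(l+1)(l+2)\cdots(l+p)\bigr),\\
T_3&=\Bigl(\frac{\alpha n(n+1)}2+\bigl(z-\tfrac12\bigr)\bigl(n+\tfrac12\bigr)+\frac{z(z-1)}{2\alpha}\Bigr)\log\Bigl(1+\frac z{\alpha(n+1)}\Bigr)\\
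&\quad-\Bigl(\frac{\alpha(l+1)^2}2+\bigl(z-\tfrac12\bigr)(l+1)+\frac{z(z-1)}{2\alpha}\Bigr)\log\Bigl(1+\frac z{\alpha(l+1)}\Bigr)\\
&\quad+\frac{pz}2+\frac{z(z-1)}{2\alpha}\log\frac{n+1}{l+1},\\
T_4&=\tfrac12f(l+1),\qquad T_5=P(l+1),\qquad R=P(n+1).
\end{align*}

\begin{theorem}\label{MAIN}
For every integer $p\ge1$, all real $l\ge0$ and $\alpha>0$, and every $z\in S_\alpha$,
$$
L(p,l,\alpha;z)=T_1+T_2+T_3+T_4+T_5-R
\qquad\text{and}\qquad
|R|\le\frac{|z|+|z|^2}{24\,\alpha\,(p+l)^2}.
$$
\end{theorem}

\begin{proof}
{\bf Telescoping.} For $\Rea w>0$ let $J(w)=\int_0^\infty\varphi(s)e^{-sw}\,ds$. Binet's first formula and its derivative read
\begin{equation}\label{Binet}
\log\frac{\Gamma(w)}{\sqrt{2\pi}}=\Bigl(w-\frac12\Bigr)\log w-w+J(w),\qquad
\Psi(w)=\log w-\frac1{2w}+J'(w).
\end{equation}
Define, again for $\Rea w>0$,
$$
H(w)=\log\frac{\Gamma(w)}{\sqrt{2\pi}}-\frac{\Psi(w)}{2\alpha}+I(w),\qquad
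I(w)=\int_0^\infty\frac{s\varphi(s)e^{-\alpha sw}}{1-e^{-\alpha s}}\,ds.
$$
Taking differences of the three summands gives
$$
H(w+1)-H(w)=\log w-\frac1{2\alpha w}+J'(\alpha w)=\Psi(\alpha w)-\log\alpha.
$$
Hence, with $u=z/\alpha$,
\begin{equation}\label{tele}
\partial_zL=\sum_{k=1}^p\Psi\bigl(\alpha(k+l+u)\bigr)=p\log\alpha+H(n+1+u)-H(l+1+u).
\end{equation}
Inserting \eqref{Binet} into the definition of $H$, we also have
\begin{equation}\label{split}
H=h+J-\frac{J'}{2\alpha}+I,\qquad
h(w)=\Bigl(w-\frac12-\frac1{2\alpha}\Bigr)\log w-w+\frac1{4\alpha w}.
\end{equation}

{\bf The decomposition.} All terms in the theorem vanish at $z=0$ and are holomorphic on $S_\alpha$. For $P$ this holds because the numerator of its integrand is $O(s)$, locally uniformly in $z$, which also permits differentiation under the integral. It therefore suffices to compare derivatives.

Write $w=x+u$, and let $[\,\cdot\,]$ denote the value at $x=n+1$ minus the value at $x=l+1$. By definition $T_3+T_4=[Q]$, where
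$$
Q=\Bigl(\frac\alpha2w^2-\frac{\alpha+1}2w+\frac14\Bigr)\log\frac wx+\frac{xz}2+\frac{z(z-1)}{2\alpha}\log x,
$$
and the product rule gives $\partial_zQ=h(w)-(x-\frac12)\log x+2x+\frac{3u}2-\frac{\alpha+1}{2\alpha}$. Next,
$\partial_zf(x)=\log w-\log x+1-\frac1{2\alpha w}$ for $\Rea x\ge1$. So the second integral \eqref{Binet2} for $J$, together with its derivative, shows that
\begin{equation}\label{dP}
\partial_zP(x)=J(x)-J(w)+\frac{J'(w)}{2\alpha}.
\end{equation}
Since $[x]=p$ and $T_2=z\bigl(p\log\alpha+[\log\Gamma(x)]\bigr)$, we arrive at
\begin{align*}
\partial_zT_1&=\bigl[I(w)-x\bigr],\\
\partial_zT_2&=\bigl[(x-\tfrac12)\log x-x+J(x)\bigr]+p\log\alpha,\\
\partial_z(T_3+T_4)&=\bigl[h(w)-(x-\tfrac12)\log x+2x\bigr],\\
\partial_z(T_5-R)&=\bigl[J(w)-\tfrac1{2\alpha}J'(w)-J(x)\bigr].
\end{align*}
By \eqref{split} the four lines add up to $p\log\alpha+[H(w)]$, which is $\partial_zL$ by \eqref{tele}.

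{\bf The remainder.} From $0<\varphi\le\frac1{12}$ we get $|J'(w)|\le1/(12n^2)$ on the half-plane $\Rea w\ge n$, which contains the segment from $n+1$ to $n+1+u$. Thus \eqref{dP} gives $|\partial_zR|\le(2|z|+1)/(24\alpha n^2)$. Integration along the segment from $0$ to $z$ finishes the proof.
\end{proof}

\begin{remark}\label{rem1}
In \cite[Theorem 4.1 and (4.8)]{EK} it is assumed that $|z|<\operatorname{const.}\alpha(p+l)^{1/6}$, and the bound is $R=O((|z|+|z|^2)/(p+l))$. The statement there has $+R$, while its proof has the correct sign $-R$. Our $T_5$ is the defining integral in the first line of \cite[(4.10)]{EK}. The rewriting in the subsequent lines of that formula contains integrals which diverge for $l>0$. Multiplying out $f(x\pm is)$, with $x=l+1$ and $w=x+z/\alpha$, gives the correct form
$$
T_5=-\int_0^\infty\Bigl(\alpha s\log\frac{w^2+s^2}{x^2+s^2}+(2\alpha w-1)\Bigl(\arctan\frac sw-\arctan\frac sx\Bigr)\Bigr)\frac{ds}{e^{2\pi s}-1}.
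$$
\end{remark}

\section{The key asymptotics}

From Section 3 we need only \eqref{tele} and \eqref{split}. Integrating \eqref{tele} along the segment from $0$ to $z$, we obtain
\begin{equation}\label{LK}
L(p,l,\alpha;z)=zp\log\alpha+K(n;z)-K(l;z),\qquad K(x;z)=\int_0^zH\Bigl(x+1+\frac t\alpha\Bigr)dt.
\end{equation}
It remains to describe $K(x;z)$ for large $x$ and at $x=0$. With $G$ the Barnes $G$-function, put
\begin{equation}\label{Phi}
\begin{split}
\Phi_\alpha(z)&=\alpha\log G\Bigl(1+\frac z\alpha\Bigr)-\Bigl(z-\frac12\Bigr)\log\Gamma\Bigl(1+\frac z\alpha\Bigr)\\
&\quad+\int_0^\infty\varphi(s)\,\frac{e^{-sz}-1}{e^{\alpha s}-1}\,ds+\frac{z^2}{2\alpha}+\frac z2.
\end{split}
\end{equation}

\begin{proposition}\label{propK}
Let $\alpha>0$ and $m(x)=(x+\frac12-\frac1{2\alpha})\log x-x$. For all $x\ge1$ and $z\in S_\alpha$,
$$
K(x;z)=z\,m(x)+\frac{z^2}{2\alpha}\log x+O\Bigl(\frac{|z|+|z|^3}x\Bigr),
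$$
with a constant depending only on $\alpha$. Moreover, $K(0;z)=-\Phi_\alpha(z)$.
\end{proposition}

\begin{proof}
On the half-plane $\Rea w\ge x$, the functions $J$, $J'$, $I$ and $h''$ are $O(1/x)$. For the first three this follows from $0<\varphi\le\frac1{12}$ and $\alpha s/(1-e^{-\alpha s})\le1+\alpha s$. Also $h'(x)=\log x+O(1/x)$. Since $\Rea(1+u)>0$ for $u=z/\alpha$, identity \eqref{split} and Taylor's formula for $h$ give
$$
H(x+1+u)=h(x)+(1+u)\log x+O\Bigl(\frac{1+|u|^2}x\Bigr).
$$
Here $h(x)+\log x=m(x)+O(1/x)$, and integration in $z$ proves the first claim. For the second, differentiate \eqref{Phi} using \eqref{logG}:
$$
\Phi_\alpha'(z)=\frac12\log(2\pi)-\log\Gamma(1+u)+\frac{\Psi(1+u)}{2\alpha}-I(1+u)=-H(1+u).
$$
As $\Phi_\alpha(0)=0$, the claim follows.
\end{proof}

In the next theorem $n$ may run through real values; for integers, case (b) would reduce to case (a).

\begin{theorem}\label{cumulant}
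Fix $\beta>0$. Let $n\to\infty$, let $p=p(n)$ be an integer with $1\le p\le n$, and write $L=L(p,n-p,\beta/2;z)$. The following expansions hold locally uniformly on $S_{\beta/2}$.
\begin{enumerate}
\item[(a)] {\bf Case $p=n$:}
$$
L=z\mu_1(p,n)+\frac{z^2}\beta\log n+\Phi_{\beta/2}(z)+o(1),
$$
where $\mu_1(p,n)=(\frac12-\frac1\beta)\log n+n\log n-n+p\log\frac\beta2$.
\smallskip

\item[(b)] {\bf Case $n-p\to0$:} the expansion in {\rm(a)} remains valid.
\smallskip

\item[(c)] {\bf Case $n-p=c$, a fixed positive integer:}
$$
L=z\mu_2(p,n)+\frac{z^2}\beta\log\frac{n+1}{c+1}+\Phi^c_{\beta/2}(z)+o(1),
$$
where $\mu_2(p,n)=\frac12\log n-\frac1\beta\log(n+1)+n\log n+p\log\frac\beta2-p$ and
$$
\Phi^c_{\beta/2}(z)=\Phi_{\beta/2}(z)-L(c,0,\beta/2;z)+cz\Bigl(\log\frac\beta2-1\Bigr)+\frac{z^2}\beta\log(c+1).
$$

\item[(d)] {\bf Case $n-p\to\infty$:}
$$
L=z\mu_3(p,n)+\frac{z^2}\beta\log\frac n{n-p}+o(1),
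$$
where $\mu_3(p,n)=(\frac12-\frac1\beta)\log\frac n{n-p}+n\log n-(n-p)\log(n-p)+p\log\frac\beta2-p$.
\smallskip

\item[(e)] {\bf Case $p$ fixed:} $L=z\mu_3(p,n)+o(1)$.
\end{enumerate}
Uniformly on all of $S_{\beta/2}$, the error is $O((|z|+|z|^3)/n)$ in {\rm(a)}, {\rm(c)} and {\rm(e)}, and $O((|z|+|z|^3)/(n-p))$ in {\rm(d)}. The constants depend only on $\beta$, and in {\rm(e)} also on $p$.
\end{theorem}

\begin{proof}
Take $\alpha=\beta/2$ and $l=n-p$, and note that $\mu_1=p\log\alpha+m(n)$ and $\mu_3=\mu_1-m(l)$. Then (a) and (d) are Proposition \ref{propK} inserted into \eqref{LK}. So is (b), because $K(l;z)\to K(0;z)$ locally uniformly as $l\to0$, by the continuity of $H$. Case (c) follows from (a), since
$$
L=L(n,0,\alpha;z)-L(c,0,\alpha;z)
$$
and $\log(n+1)=\log n+O(1/n)$. Case (e) follows from (d), since $\log(n/l)=O(1/n)$ for fixed $p$.
\end{proof}

\begin{remark}\label{rem2}
Theorem \ref{cumulant} is \cite[Theorem 5.10]{EK} with four corrections.
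\begin{enumerate}
\item[(i)] The quadratic term of $\Phi_\alpha$ is $z^2/(2\alpha)$, as in \cite{DHR}, and not $3z^2/(4\alpha)$ as in \cite[(5.7)]{EK}. As a check, $L(n,0,1;1)=\log n!$ forces $\Phi_1(1)=\frac12\log(2\pi)$, and \eqref{Phi} gives $1-J(1)=\frac12\log(2\pi)$.

\item[(ii)] The first term of $\mu_1$ in \cite[(5.11)]{EK} contains $\log\frac n{n-p}$, which is undefined for $p=n$ and must be read as $\log n$. The result then differs from our $\mu_1$ by $\frac32l-l\log l$, which tends to $0$ with $l$.

\item[(iii)] In \cite[(5.21)]{EK} the function $\Phi^c_{\beta/2}$ is given as a sum $U_1+\dots+U_5$. There one must replace $(c+\frac12)\log c$ by $c+\log c!$ in $U_2$, and $2z^2/\beta$ by $3z^2/(2\beta)$ in $U_3$. The corrected sum equals our $\Phi^c_{\beta/2}$. To see this, let $p\to\infty$ in Theorem \ref{MAIN} with $l=c$: then $T_2=z\log(\alpha^pn!/c!)$, and the first line of $T_3$ is $nz/2+3z^2/(2\beta)-z/\beta+o(1)$.

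\item[(iv)] The summand $\frac z2\log(2\pi)$ printed in cases (d) and (e) must be deleted. Indeed, for integer $l$ we have $L(p,l,\alpha;1)=\log(\alpha^pn!/l!)$, and the two Stirling constants cancel.
\end{enumerate}
\end{remark}

\section{Random matrix ensembles}

\begin{corollary}
Fix $\beta>0$, let $1\le p=p(n)\le n$ be integers, and let $n\to\infty$. In each of the following cases, $\log\det W^{L,\beta}_{n,p}-p\log2-\mu$ converges mod-Gaussian on $S_{\beta/2}$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
regime & $\mu$ & $t_n$ & $\psi$\\ \hline
$p=n$ & $\mu_1(n,n)$ & $\frac2\beta\log n$ & $\exp\Phi_{\beta/2}$\\ \hline
$n-p=c\ge1$ fixed & $\mu_2(p,n)$ & $\frac2\beta\log\frac{n+1}{c+1}$ & $\exp\Phi^c_{\beta/2}$\\ \hline
$n-p\to\infty$ and $n-p=o(n)$ & $\mu_3(p,n)$ & $\frac2\beta\log\frac n{n-p}$ & $1$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

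\begin{proof}
In each row $t_n\to\infty$. Insert Theorem \ref{cumulant} into \eqref{Mellin}.
\end{proof}

\section{Appendix}

Binet's first formula \eqref{Binet} can be found in \cite[\S12.31]{WW}. The partial fraction expansion of the hyperbolic cotangent gives
$$
\varphi(t)=\sum_{k\ge1}\frac2{t^2+4\pi^2k^2}=2\int_0^\infty\frac{\sin(st)}t\,\frac{ds}{e^{2\pi s}-1},\qquad t>0,
$$
where the second equality comes from expanding $1/(e^{2\pi s}-1)$ in a geometric series. The first equality shows that $0<\varphi\le\frac1{12}$. For $\Rea w>0$ we have
$$
2\int_0^\infty e^{-wt}\,\frac{\sin(st)}t\,dt=-i\bigl(\log(w+is)-\log(w-is)\bigr),
$$
because both sides vanish at $s=0$ and have the $s$-derivative $2w/(w^2+s^2)$. Fubini's theorem, which applies since $|\sin(st)|\le st$, now turns the definition of $J$ into Binet's second integral
\begin{equation}\label{Binet2}
J(w)=-i\int_0^\infty\frac{\log(w+is)-\log(w-is)}{e^{2\pi s}-1}\,ds,\qquad\Rea w>0.
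\end{equation}
We need it only because $T_5$ and $R$ are defined by integrals of this shape.

The Barnes $G$-function serves only to write $-K(0;z)$ in the form \eqref{Phi}. We use the branch determined by $\log G(1)=0$ and the classical relation
\begin{equation}\label{logG}
\frac d{du}\log G(1+u)=u\Psi(1+u)-u-\frac12+\frac12\log(2\pi),\qquad\Rea u>-1,
\end{equation}
see \cite[Chapter XII]{WW}. For our purposes this may be taken as the definition of $G$.

\end{document}
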